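# RECURSIVE PARAMETER ESTIMATION AT THE OPTIMAL RATE FOR UNKNOWN SYMMETRIC LOG-CONCAVE NOISE: CONVERGENCE ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least squares estimates $M$ parameters from $n$ samples at the rate $\sqrt{M/n}$. Many noise laws permit faster rates, down to $M/n$, but the known estimators that adapt to these rates store their data. We give a recursive estimator that adapts to every symmetric log-concave noise density, using $O(M^2)$ arithmetic operations per sample and a lookup table of $O(\log n)$ numbers. It requires bounded inputs and a crude upper bound on the parameter norm and the noise level. For arbitrary such inputs, including feedback inputs, its cumulative squared Hellinger prediction error is $O(M\log n\log\log n)$ with high probability. Under persistent excitation, after a transient, its parameter error has the order that is minimax for off-line estimators that know the density. At fixed confidence, this holds without logarithmic loss around a sample size chosen in advance, and with an iterated logarithm at other times.

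## 1. INTRODUCTION

Let scalar outputs be generated from inputs $\mathbf x_i\in\Re^M$ by

$$y_i=\mathbf x_i^T\mathbf w_*+v_i,\qquad i=1,2,\ldots,$$

where $\mathbf w_*$ is unknown and the noise $v_i$ has an unknown symmetric log-concave density $f$ with variance $\sigma^2$. Inputs are scaled so that $\|\mathbf x_i\|^2\le M$.

For deterministic inputs, least squares has mean-squared error at least $\sigma^2M/n$, whatever the shape of $f$. The shape is captured by the squared Hellinger distance between shifts of $f$ and by its modulus [4]:

$$H^2(z)=\int\big(\sqrt{f(v)}-\sqrt{f(v-z)}\big)^2dv,\qquad \omega(p)=\sup\{z:H^2(z)\le p\}. \tag{1.1}$$

The modulus has order $\sigma\sqrt p$ for Gaussian noise and $\sigma p$ for uniform noise.

Set-membership estimators can exploit a sharp noise boundary to converge at the rate $1/n$ [3]. They assume bounded noise and, like the analytic center estimator of [2], retain constraints from every sample. Afkhamie and Luo [1] removed both drawbacks by centering in a region with only two constraints, but the rate they obtain is that of least squares. We show that the faster rates need not be given up. With probability $1-\delta$, our algorithm has the following properties.

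- Without any excitation, $\mathbf w_*$ stays in a computed ellipsoid, and $\sum_{i\le n}H^2(\mathbf x_i^T(\mathbf w_*-\mathbf w_{i-1}))=O(M\log n\log\log n)$ for fixed tuning parameters and noise level (Theorem 1).
- Under persistent excitation and after a transient, the error and the radius of the ellipsoid are $O(\omega(\kappa_nM/n))$. Here $\kappa_n=\log(1/\delta)+\log(2+|\log(n/N)|)$, and $N$ is chosen by the user (Theorem 2).

The constants do not depend on the shape of $f$ or on $M$. For every deterministic input sequence, no estimator improves on the order $\omega(M/n)$, even if it knows $f$ (Theorem 3).

The closest earlier work is off-line. Kao, Xu and Zhang [5] obtain fast rates by choosing an $L_q$ loss from the data. For a location parameter, Compton and Valiant [6] attain the Hellinger modulus up to logarithmic factors, and Wang and Gao [7] attain it up to constants. Compton and Schramm [8] obtain Hellinger modulus rates for regression with symmetric log-concave errors, using $L_q$ regression on the stored sample. Among recursive methods, bounding ellipsoids [9] need a noise bound, the Masreliez filter [10] needs the density, and adaptive stochastic approximation [11] concerns asymptotic efficiency at the rate $n^{-1/2}$.

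We borrow three ideas. The description of $\omega$ by quantiles at geometrically spaced levels is due to [7]. A nonlinearity that depends on the prediction uncertainty appears in [10]. The quadratic Lyapunov function and the determinant argument are classical for least squares [12]. The new ingredient is a nonlinearity that is learned from the filter's own residuals and that has both a small variance and a linear restoring force over the whole ellipsoid.

Section 2 describes the algorithm, Section 3 contains the proofs, and Section 4 gives examples.

## 2. ALGORITHM QEF

The *quantile ellipsoid filter* maintains a search region

$$\Omega=\{\mathbf u:(\mathbf u-\mathbf w)^T\mathbf P^{-1}(\mathbf u-\mathbf w)\le1\},$$

whose center $\mathbf w$ is the estimate. We write $\mathbf w_n,\mathbf P_n,\Omega_n$ for the values after sample $n$.

The filter also keeps a table $0=q_0<q_1<\cdots<q_K$, in which $q_j$ is meant to be exceeded by $|v|$ with probability about $u_j=8^{-j}$. For $1\le j\le K$ put

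$$d_j=q_j-q_{j-1},\qquad J_j=\sum_{l=1}^j\frac{u_l}{d_l^2},\qquad r_j=\sqrt{u_j/J_j}.$$

The $r_j$ decrease, and $r_j\le d_j$. Define

$$B_j(t)=\frac1{J_j}\sum_{l=1}^j\frac{\mathbf 1\{t>q_l\}}{d_l},\qquad D_j(t)=\frac1{J_j}\sum_{l=1}^j\frac{u_l}{d_l^2}(t-q_l)_+,$$

$$\psi_{j,s}(e)=6\,\mathrm{sign}(e)\big[B_j(|e|)+\min\{D_j(|e|),s\}\big]. \tag{2.1}$$

While $K=0$, the filter uses a scale guess $b$, with $d_0=r_0=b$ and

$$\psi_{0,s}(e)=6\,\mathrm{sign}(e)\min\{|e|,s+b\}.$$

Time is divided into epochs. The universal constants $\mu$ (small) and $A$ (large) are fixed in Section 3.

**Step 1: Initialization.** Given $R>0$, $\delta\in(0,1/2)$ and $N\ge1$, set $\mathbf w=\mathbf 0$, $\mathbf P=2R^2\mathbf I$, $K=0$ and $b=3R$.

**Step 2: Opening an epoch.** If this is the $m$th epoch with table length $K$, set

$$k=\log\frac A\delta+2\log m+2\log\Big(2+\Big|K-\log_8\frac NM\Big|\Big),\qquad T=\Big\lceil\frac{AkM}{u_K}\Big\rceil .$$

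Start a histogram of absolute residuals on the grid $q_K+l\,d_K/1024$, $0\le l\le5120$.

**Step 3: Updating and centering.** For a new pair $(\mathbf x,y)$, compute $e=y-\mathbf x^T\mathbf w$ and $s=\sqrt{\mathbf x^T\mathbf P\mathbf x}$, and enter $|e|$ in the histogram. Let $j$ be the smallest index in $\{1,\ldots,K\}$ with $Mr_j^2\le s^2$, or $j=K$ if there is none. Set

$$a=\frac{\mu u_j}{k(s^2+Mr_j^2)},\qquad \ell=as^2, \tag{2.2}$$

and perform, in this order,

$$\mathbf P:=\mathbf P-\frac{a\,\mathbf P\mathbf x\mathbf x^T\mathbf P}{1+\ell},\qquad \mathbf w:=\mathbf w+a\,\psi_{j,s}(e)\,\mathbf P\mathbf x. \tag{2.3}$$

If the sum of $\ell$ over the epoch has reached $2M$, the epoch ends and is called *contracting*. Otherwise, if it contains $T$ samples, it ends and is called *calibrating*. Otherwise repeat Step 3.

**Step 4: Closing an epoch.** Set $\mathbf P:=2\mathbf P$. After a calibrating epoch, let $\hat G(q)$ be the fraction of its residuals with $|e|>q$, and do the following.

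- If $K=0$ and $\hat G(b/2)\le1/8$, halve $b$.
- Otherwise append as $q_{K+1}$ the first grid point beyond $q_K$ with $\hat G\le u_{K+1}$ (the last grid point if there is none), and increase $K$ by one.

Return to Step 2. □

The first update in (2.3) adds $a\mathbf x\mathbf x^T$ to $\mathbf P^{-1}$, as in weighted recursive least squares. Creating $q_K$ takes at least $M8^{K-1}$ samples, so $K=O(\log n)$. With the partial sums in $B_j$ and $D_j$ stored, a sample costs $O(M^2)$ arithmetic operations and two binary searches in the table. The memory is $O(M^2+\log n)$ numbers.

## 3. CONVERGENCE ANALYSIS

Conditions 1 and 2 are assumed throughout. Condition 3 is used only in Lemma 6 and Theorem 2.

**Condition 1** Noise. *Each $v_i$ has the symmetric log-concave density $f$ and is independent of $(\mathbf x_1,\ldots,\mathbf x_i,v_1,\ldots,v_{i-1})$.*

**Condition 2** Bounds. *$\|\mathbf x_i\|^2\le M$ for all $i$, and $R\ge\max\{\|\mathbf w_*\|,\sigma\}$.*

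**Condition 3** Persistent Excitation up to time $n$. *Any $n_0$ consecutive inputs among $\mathbf x_1,\ldots,\mathbf x_n$ satisfy $\sum\mathbf x_i\mathbf x_i^T\ge\alpha n_0\mathbf I$, where $0<\alpha\le1$.*

Condition 3 concerns the realized inputs, and the algorithm does not use $\alpha$ or $n_0$. Put

$$L_n=\log\Big(2+\frac nM\Big)+\log\Big(2+\frac R\sigma\Big),\qquad \kappa_n=\log\frac1\delta+\log\Big(2+\Big|\log\frac nN\Big|\Big),$$

and $\bar\kappa_n=\kappa_n+\log L_n$. The letters $c,C$ denote positive universal constants. They may depend on $\mu$ or $A$ only after that constant has been fixed. Constants $C_\alpha$ depend only on $\alpha$.

Let $G(q)=\Pr(|v|>q)$, $g=2f$ and $h=g/G$ for $q\ge0$. Then $g$ is nonincreasing and, by log-concavity, $h$ is nondecreasing. If $G(t)\le1/4$, then $G(q)\le4^{-q/t}$ for $q\ge t$. Integrating gives

$$G(t)\le1/4\ \Longrightarrow\ \sigma\le2t. \tag{3.1}$$

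Call the table *accurate* if $G(b)\le1/4$ and $u_j/2\le G(q_j)\le2u_j$ for all $j\le K$.

**Lemma 1** *For an accurate table and $1\le j\le l\le K$,*

$$\frac{u_j}{3d_j}\le g(q_j)\le\frac{16u_j}{d_j},\qquad \frac{\log2}{d_j}\le h(q_j)\le\frac{32}{d_j}, \tag{3.2}$$

$$u_l/r_l\le Cu_j/r_j,\qquad \sigma/2\le r_1\le4\sigma, \tag{3.3}$$

$$H^2(z)\le Cu_j\big(|z|/r_j+z^2/r_j^2\big)\quad\text{for all }z. \tag{3.4}$$

*In particular, consecutive $r_j$, $j\ge1$, differ by a bounded factor, and $r_K\ge cu_K\sigma$.*

*Proof.* Monotonicity gives $h(q_j)d_j\ge\log(G(q_{j-1})/G(q_j))\ge\log2$ and $g(q_j)d_j\le G(q_{j-1})\le16u_j$. With $g=hG$, these imply (3.2).

Since $g$ is nonincreasing, $u_i/d_i\le48u_j/d_j$ for $i\ge j$. Hence

$$\frac{u_l^2}{r_l^2}=u_lJ_l\le u_jJ_j+48^2\frac{u_j^2}{d_j^2}\sum_{j<i\le l}\frac{u_l}{u_i}\le Cu_jJ_j=C\frac{u_j^2}{r_j^2}.$$

The bounds on $r_1=q_1$ follow from (3.1) and Chebyshev's inequality.

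For (3.4), let $\tau=\sqrt{f(q_j)}$ and split $\sqrt f=\min\{\sqrt f,\tau\}+(\sqrt f-\tau)_+$. The function $\min\{f,\tau^2\}$ has total variation $g(q_j)$. Using $(\sqrt x-\sqrt y)^2\le|x-y|$, the squared $L^2$ distance from the first summand to its shift by $z$ is at most $g(q_j)|z|\le16u_j|z|/r_j$.

The second summand is Lipschitz and vanishes outside $[-q_j,q_j]$. Log-concavity gives $|g'|/g\le h$ almost everywhere. The corresponding squared distance is therefore at most

$$\frac{z^2}4\int_0^{q_j}h^2g\le Cz^2\sum_{i\le j}\frac{u_i}{d_i^2}=Cu_j\frac{z^2}{r_j^2}.\qquad\square$$

**Lemma 2** *Suppose the table is accurate, $0\le j\le K$ and $|z|\le s$. Then $\psi=\psi_{j,s}(z+v)$ satisfies*

$$z\,E\psi\ge z^2,\qquad E\psi^2\le C(r_j^2+z^2)/u_j,\qquad |\psi|\le C(r_j/u_j+s).$$

*Proof.* By symmetry take $z\ge0$. For an odd nondecreasing function $\chi$,

$$E\chi(z+v)=\tfrac12E\big[\chi(z+|v|)+\chi(z-|v|)\big], \tag{3.5}$$

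and the bracket is nonnegative. For $\chi=\psi_{0,s}$ the bracket equals $12z$ when $|v|\le b$, which has probability at least $3/4$. Together with (3.1), this settles $j=0$.

Let $j\ge1$, and drop the index $j$ from $u,r,J,B,D$. The weights $\pi_l=u_l/(d_l^2J)$, $1\le l\le j$, sum to one.

*Mean.* We have

$$E\big[\mathrm{sign}(z+v)\mathbf 1\{|z+v|>q_l\}\big]=\Pr(q_l-z<v<q_l+z)\ge0.$$

If $z\le2q_l$, this is at least $zf(q_l)\ge zu_l/(6d_l)$. So the $B$ term of (2.1) contributes at least $z\sum_{2q_l\ge z}\pi_l$ to $E\psi$.

The $D$ term contributes a nonnegative amount, by (3.5). If $z>2q_1$, restrict (3.5) to $|v|\le q_1$, an event of probability at least $3/4$. Since $D(z)\le z\le s$, the contribution is at least

$$6\cdot\tfrac38D(z)\ge z\sum_{2q_l<z}\pi_l.$$

Thus $E\psi\ge z$.

*Size.* By Cauchy–Schwarz, $\sup B\le J^{-1/2}(\sum_{l\le j}1/u_l)^{1/2}\le2r/u$.

*Second moment.* Accuracy of the table gives

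$$EB(|v|)^2\le\frac2{J^2}\sum_{l,l'}8^{-|l-l'|/2}\frac{\sqrt{u_l}}{d_l}\frac{\sqrt{u_{l'}}}{d_{l'}}\le\frac CJ=\frac{Cr^2}u.$$

The triangle inequality in $L^2$ yields

$$\sqrt{EB(|z+v|)^2}\le\sqrt{EB(|v|)^2}+H(z)\sup B.$$

By (3.4), the square of the right side is at most $C(r^2+z^2)/u$.

Finally, $E(|v|-q_l)_+^2\le2G(q_l)/h(q_l)^2\le Cu_ld_l^2$. Therefore

$$\sqrt{ED(|v|)^2}\le\frac CJ\sum_lu_l\frac{\sqrt{u_l}}{d_l}\le\frac C{\sqrt J}.$$

As $D$ is 1-Lipschitz, $ED(|z+v|)^2\le Cr^2/u+2z^2$. □

Lemma 2 says that the nonlinearity acts like a linear residual with noise variance $r_j^2/u_j$, at the price of an extra variance $z^2/u_j$. The gain (2.2) is small enough to absorb that extra term.

For each sample let $z=\mathbf x^T(\mathbf w_*-\mathbf w)$, evaluated before the update. Write $u=u_j$ and $r=r_j$ for the index chosen in Step 3, and put

$$\rho=\min\{1,\ u(|z|/r+z^2/r^2)\},\qquad V=(\mathbf w_*-\mathbf w)^T\mathbf P^{-1}(\mathbf w_*-\mathbf w).$$

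An epoch is *sound* if it begins with an accurate table and $V\le1/2$. The first epoch is sound, by Condition 2 and Chebyshev's inequality.

Call a sample *wide* if $s^2\ge Mr^2$, and *coarse* if it is wide and $j\le1$. A sample that is not wide has $j=K$.

**Lemma 3** *Fix $\mu$ sufficiently small. Conditionally on the history before a sound epoch, with probability at least $1-e^{-k}$, we have $V\le1$ throughout the epoch, and for every $t$ up to its length its first $t$ samples satisfy*

$$\sum\rho\le C\big(kM+\sqrt{kMtu_K}\big). \tag{3.6}$$

*Proof.* Suppose $V\le1$ before an update, so that $|z|\le s$. Expanding the new value $V_+$ from (2.3) gives

$$V_+=V+az^2-2az\psi+\frac{a^2s^2\psi^2}{1+\ell}.$$

Hence $V_+-V+\tfrac12az^2\le X$, where $X=\tfrac32az^2-2az\psi+a^2s^2\psi^2$.

Take expectations conditionally on the past and on $\mathbf x$. By Lemma 2 and (2.2), each of $az^2$, $as|\psi|$ and $aE\psi^2$ is at most $C\mu/k$, and

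$$a^2s^2E\psi^2\le C\frac\mu k\Big(\frac\ell M+az^2\Big).$$

It follows that $|X|\le C\mu/k$ and

$$EX\le-\frac{az^2}2+C\frac\mu k\Big(\frac\ell M+az^2\Big),\qquad EX^2\le C\frac\mu k\,az^2+C\frac{\mu^3}{k^3}\frac\ell M.$$

Use $e^x\le1+x+x^2$ for $|x|\le1$. For a sufficiently small universal $\mu\le1$, which we now fix, $Ee^{8kX}\le e^{\ell/M}$.

Let $V_0$ be the value at the start of the epoch. Then

$$\exp\Big(8k\big(V-V_0+\tfrac12\textstyle\sum az^2\big)-\sum\ell/M\Big),$$

stopped when $V$ first exceeds 1 or after the last sample of the epoch, is a nonnegative supermartingale. By the maximal inequality it stays below $e^k$ with probability at least $1-e^{-k}$. We have $\sum\ell\le3M$, $k\ge1$ and $V_0\le1/2$. On this event, therefore,

$$V+\tfrac12\sum az^2\le1$$

up to and including the stopping time. So $V$ never exceeds 1, and $\sum az^2\le2$.

A wide sample has $\ell\ge\mu u/(2k)$. The values of $u$ over wide samples thus sum to at most $CkM$, and over all samples to at most $tu_K+CkM$. Coarse samples have $\rho\le8u$, so they contribute at most $CkM$ to (3.6).

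Any other sample is either not wide or has $j\ge2$ and $s^2<Mr_{j-1}^2\le CMr^2$. In both cases

$$a\ge\frac{cu}{kMr^2}. \tag{3.7}$$

Over these samples $\sum uz^2/r^2\le CkM$. Cauchy–Schwarz bounds $\sum u|z|/r$ by $C\sqrt{(tu_K+kM)kM}$, which proves (3.6). □

**Lemma 4** *Fix $A\ge2^{16}$ sufficiently large. Conditionally on the history before a sound epoch, with probability at least $1-2^{14}e^{-k}$, the conclusions of Lemma 3 hold and the next epoch is sound.*

*Proof.* For a grid point $q$, let $p_i(q)$ be the probability that $|e_i|>q$, given the past and $\mathbf x_i$. For $\lambda=\pm1/10$, the process

$$\exp\sum_i\big(\lambda\mathbf 1\{|e_i|>q\}-(e^\lambda-1)p_i(q)\big)$$

is a supermartingale. Exclude the failure event of Lemma 3 and the events that one of these $2\cdot5121$ processes reaches $e^k$. Their total probability is at most $2^{14}e^{-k}$.

Doubling $\mathbf P$ restores $V\le1/2$. It remains to check the table after a calibrating epoch. Denote averages over its $T$ samples by bars. At every grid point,

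$$0.95\,\bar p-10k/T\le\hat G\le1.06\,\bar p+10k/T. \tag{3.8}$$

Also $k/T\le u_K/A$, and (3.6) gives $\bar\rho\le Cu_K/\sqrt A$.

Suppose first that $K=0$. Symmetry and unimodality of $f$ give $p_i(q)\ge G(q)$. If $b$ is halved, (3.8) thus yields $G(b/2)\le1/4$, as required. If it is not halved, we use $\bar p(b/2)\le G(b/4)+4\bar\rho$ in (3.8) to get $G(b/4)\ge1/16$ for large $A$. Then $g(0)=h(0)\le12/b$, and $H^2(z)\le\min\{2,g(0)|z|\}\le12\rho$.

Consequently, whenever a point is appended,

$$H^2(z)\le C\rho,\qquad g(q_K)\le16u_K/d_K,\qquad G(q_K+5d_K)\le u_{K+1}/2. \tag{3.9}$$

For $K=0$, the last inequality follows from $G(5b)\le4^{-5}$. For $K\ge1$, all three follow from Lemma 1 and the monotonicity of $h$.

Since $|\sqrt{p_i}-\sqrt G|\le H(z_i)$, we have $|p_i-G|\le G/20+21H^2(z_i)$. For large $A$, (3.8) now gives

$$|\hat G-G|\le(G+u_{K+1})/8$$

on the grid. Hence $\hat G>u_{K+1}$ at $q_K$, and $\hat G<u_{K+1}$ at the last grid point. The selected point has $G\le\frac97u_{K+1}$, and its predecessor has $G\ge\frac79u_{K+1}$. By (3.9), $G$ falls by at most $u_{K+1}/8$ between neighboring grid points. So $G(q_{K+1})\in[u_{K+1}/2,2u_{K+1}]$. □

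Each pair $(K,m)$ labels at most one epoch, and the choice of $k$ gives $\sum_{K,m}2^{14}e^{-k}\le\delta$. Let $\mathcal E$ be the event that all epochs are sound and satisfy the conclusions of Lemma 3. Then $\Pr(\mathcal E)\ge1-\delta$. The rest of the upper-bound analysis is deterministic.

**Lemma 5** *On $\mathcal E$, the quantity $\Phi=\frac1M\log\det\mathbf P$ always satisfies $\Phi\ge\log r_K^2-C$. A completed epoch raises $\Phi$ by at most $\log2$, and a contracting epoch lowers it by at least $0.3$. At most $CL_n$ epochs are opened by time $n$, and if $n\ge M$ each has $k\le C\bar\kappa_n$.*

*Proof.* Since $J_j\le J_K$ for $1\le j\le K$, every sample has $a\le\mu u_K/(kMr_K^2)$. An epoch therefore adds at most $CM/r_K^2$ to $\mathrm{tr}\,\mathbf P^{-1}$, and closing it halves the trace. By (3.1) and (3.3), $R$ and all earlier values of $r_K$ are at least a constant times the current value. So $\mathrm{tr}\,\mathbf P^{-1}\le CM/r_K^2$, and the arithmetic–geometric mean inequality gives the lower bound on $\Phi$.

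An epoch changes $\Phi$ by $\log2-\frac1M\sum\log(1+\ell)$. Since $\ell\le1$, this is at most $\log2-1<-0.3$ for a contracting epoch.

By (3.1), $b\ge\sigma/2$, so $b$ is halved at most $CL_n$ times. Also $K\le CL_n$ up to time $n$. Thus there are at most $CL_n$ calibrating epochs. As $r_K\ge cu_K\sigma$, the lower bound on $\Phi$ allows at most $CL_n$ contracting epochs. The bound on $k$ follows from $m,K\le CL_n$. □

**Lemma 6** *There is a universal $C_1\ge1$ for which the following holds on $\mathcal E$. Assume Condition 3, and call $K\ge1$ mature if $M8^K\ge C_1(n_0+M)L_n/\alpha$. If $K$ is mature and $q_{K+1}$ is appended by time $n$, then at most $C_\alpha$ epochs have table length $K+1$, and $\lambda_{\max}(\mathbf P)\le C_\alpha r_{K+1}^2$ during them.*

*Proof.* Consider the calibrating epoch that creates $q_{K+1}$. Let $\Lambda=\lambda_{\max}(\mathbf P)$ and $\eta=r_K^2/\Lambda$. Before the epoch closes, $\eta$ is nondecreasing. It starts above $e^{-CL_n}$, since each of the at most $CL_n$ earlier epochs at most doubled $\Lambda$.

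Every sample has $s^2\le M\Lambda$. We claim that

$$a\ge\frac c{kMr_K^2}\min\{\eta,\ u_K\sqrt\eta,\ u_K\}.$$

There are three cases.

- A coarse sample has $a\ge c/(ks^2)$, which gives the first term.
- A wide sample with $j\ge2$ has $r_j\le\sqrt\Lambda$ and $u_j/r_j\ge cu_K/r_K$. Then (3.7) gives the second term.
- For a sample that is not wide, (3.7) gives the third term.

By Condition 3, a window of $n_0$ samples starting with $\eta\le1$ raises $\eta$ by at least

$$\frac{c\alpha n_0}{kM}\min\{\eta,u_K\sqrt\eta\}.$$

Doubling such a value therefore takes at most $n_0+CkM(1+\sqrt\eta/u_K)/\alpha$ samples. Summing over doublings, any level $\eta_*\le1$ is reached within

$$CL_n\Big(n_0+\frac{kM}\alpha\Big)+\frac{CkM\sqrt{\eta_*}}{\alpha u_K}$$

samples. The epoch has $T\ge kM/u_K$ samples. The first term is at most $T/2$ if $C_1$ is large, and the second is at most $T/2$ if $\eta_*=c\alpha^2$ with $c$ small.

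After closing, we thus have $\Lambda\le Cr_{K+1}^2/\alpha^2$. All epochs with table length $K+1$, except the last, are contracting. Since $\Phi\le\log\Lambda$, Lemma 5 bounds their number by $C\log(2/\alpha)$. Each at most doubles $\Lambda$. □

**Theorem 1** *Under Conditions 1 and 2, on the event $\mathcal E$ of probability at least $1-\delta$, for all $n\ge1$ we have $\mathbf w_*\in\Omega_n$ and*

$$\sum_{i=1}^nH^2\big(\mathbf x_i^T(\mathbf w_*-\mathbf w_{i-1})\big)\le CML_n\bar\kappa_n .$$

*Proof.* The inclusion is the statement $V\le1$. For $n<M$ the sum is at most $2M$. Otherwise, consider each epoch in turn. If $K=0$, it has at most $CkM$ samples, and $H^2\le2$. If $K\ge1$, then $H^2\le C\rho$, and (3.6) with $t\le T$ bounds its contribution by $CkM$. Lemma 5 completes the proof. □

**Theorem 2** *Under Conditions 1 and 2, the following holds on $\mathcal E$. Whenever Condition 3 holds up to time $n$ and $n\ge C_\alpha(n_0+M)L_n^2\bar\kappa_n$,*

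$$\|\mathbf w_n-\mathbf w_*\|\le\sqrt{\lambda_{\max}(\mathbf P_n)}\le C_\alpha\,\omega\Big(\frac{\kappa_nM}n\Big).$$

*Proof.* The first inequality follows from $\mathbf w_*\in\Omega_n$. Call an epoch *late* if its table length is one more than a mature index. By Lemma 5, the other epochs opened by time $n$ contain at most $C_\alpha(n_0+M)L_n^2\bar\kappa_n$ samples. This is at most $n/2$ if the constant in the hypothesis is large enough.

Let $K$ be the table length after sample $n$. Then $K-1$ is mature, and Lemma 6 gives $\lambda_{\max}(\mathbf P_n)\le C_\alpha r_K^2$.

Put $k_*=\log(A/\delta)+2\log(2+|K-\log_8(N/M)|)$. For each $K'\le K$, there are at most $C_\alpha$ late epochs with table length $K'$, and each has $k\le C_\alpha k_*(1+K-K')$. Summing their lengths gives

$$M8^{K-1}\le n\le C_\alpha k_*M8^K,$$

where the left inequality counts the epoch that created $q_K$. Hence $|K-\log_8(n/M)|\le C_\alpha+\log k_*$. Substitution in the definition of $k_*$ yields

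$$k_*\le C_\alpha\kappa_n+2\log(1+\log k_*),$$

so $k_*\le C_\alpha\kappa_n$ and $u_K\le C_\alpha\kappa_nM/n$.

By (3.4), $H^2(tr_K)\le Ctu_K$ for $0<t\le1$. A sufficiently small $t$, depending only on $\alpha$, makes this at most $\kappa_nM/n$. Then $tr_K\le\omega(\kappa_nM/n)$. □

The last theorem gives lower bounds for each individual noise density.

**Theorem 3** *Fix a symmetric log-concave $f$, $R\ge\sigma$ and $n\ge2M$. Estimators may know $f$ and store all data.*

*(a) For any deterministic inputs with $\|\mathbf x_i\|^2\le M$ and any estimator $\hat{\mathbf w}$, some $\mathbf w_*$ with $\|\mathbf w_*\|\le R$ has*

$$\Pr\big(\|\hat{\mathbf w}-\mathbf w_*\|\ge c\,\omega(M/n)\big)\ge1/2.$$

*(b) There are such inputs for which every sequence of estimators has, for some $\|\mathbf w_*\|\le R$,*

$$E\sum_{i=1}^nH^2\big(\mathbf x_i^T(\mathbf w_*-\hat{\mathbf w}_{i-1})\big)\ge cM\log(n/M).$$

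*Proof.* We first record two properties of the modulus for $p\le1/2$. Applying Cauchy–Schwarz to $z=\int(v-z/2)(f(v-z)-f(v))\,dv$ gives $z^2\le H^2(z)(4\sigma^2+z^2)$. Hence

$$\omega(p)\le\sigma\sqrt{8p}. \tag{3.10}$$

The function $1-H^2/2$ is even and continuous, and it is log-concave by Prékopa's theorem on marginals [13]. Therefore $H^2(\omega(p))=p$, and $H^2(z)\le2p|z|/\omega(p)$ for $|z|\le\omega(p)$. As $H$ is subadditive,

$$H^2(z)\le4p\big(|z|/\omega(p)+z^2/\omega(p)^2\big)\quad\text{for all }z. \tag{3.11}$$

(a) Put $p=M/n$ and $\omega=\omega(p)$. Let $\xi$ be an independent standard normal variable, and let $f_t$ be the density of $v+t\xi$. Then

$$tf_t'(y)=\tfrac12E\,\xi\big[f(y+t\xi)-f(y-t\xi)\big].$$

Factor the bracket as a difference of squares, apply Cauchy–Schwarz and integrate. With (3.11), this gives

$$t^2\int\frac{(f_t')^2}{f_t}\le E\,\xi^2H^2(2t\xi)\le\frac{Cpt}\omega,\qquad0<t\le\omega.$$

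By de Bruijn's identity [14], the differential entropy of $f_t$ has derivative $t\int(f_t')^2/f_t$. It thus exceeds the entropy of $f$ by at most $Cp$ for $t\le\omega$.

Give $\mathbf w_*$ the centered normal prior with covariance $\omega^2\mathbf I/(16M)$. Each $\mathbf x_i^T\mathbf w_*$ is normal with standard deviation at most $\omega$. By subadditivity of entropy, the mutual information between $\mathbf w_*$ and $(y_1,\ldots,y_n)$ is at most $Cnp=CM$.

Any ball of radius $c\omega$ has prior mass at most $(7c)^M$. Fano's inequality therefore gives

$$\Pr\big(\|\hat{\mathbf w}-\mathbf w_*\|<c\omega\big)\le\frac{CM+\log2}{M\log(1/(7c))}\le\frac14$$

for small $c$. By (3.10), $\omega\le2R$, so the prior gives mass at most $1/4$ to $\|\mathbf w_*\|>R$. This proves (a).

(b) Let the inputs cycle through $\sqrt M$ times the coordinate vectors. Let the coordinates of $\sqrt M\mathbf w_*$ be independent and uniform on $[-\sigma,\sigma]$, so that $\|\mathbf w_*\|\le R$.

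Consider predicting one such coordinate $\theta$ after $m\ge1$ observations of it. The other observations are independent of these and of $\theta$. Put $\Delta=\omega(1/(8m))$, which is at most $\sigma$ by (3.10). The laws of the $m$ observations under $\theta$ and $\theta+\Delta$ have total variation distance at most $\sqrt m\,H(\Delta)<1/2$. Any prediction $t$ satisfies

$$H^2(t-\theta)+H^2(t-\theta-\Delta)\ge H^2(\Delta)/2=1/(16m).$$

The risks at $\theta$ and $\theta+\Delta$ thus sum to at least $1/(32m)$. Integrating over $\theta\in[-\sigma,0]$ shows that the Bayes risk is at least $1/(128m)$. Summing over the coordinates and over $1\le m<\lfloor n/M\rfloor$ proves (b). □

For fixed $\delta$ and $n$ of the order of $N$, $\kappa_n$ is a constant. Since $-\log(1-H^2/2)$ is convex, multiplying a small $p$ by a constant changes $\omega(p)$ by at most a constant factor. Past the transient, Theorems 2 and 3(a) then match up to a factor depending only on $\alpha$ and $\delta$. For fixed $R/\sigma$, the bound of Theorem 1 exceeds the order in Theorem 3(b) only by $\bar\kappa_n$.

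## 4. EXAMPLES

The table evaluates Theorem 2 at $n=N$, past the transient, for unit-scale noise and fixed $\alpha,\delta$. The algorithm and its settings are the same in every row.

| Noise density | Least squares | Algorithm QEF and lower bound |
|---|---|---|
| Gaussian or Laplace | $(M/n)^{1/2}$ | $(M/n)^{1/2}$ |
| Triangular | $(M/n)^{1/2}$ | $\big(M/(n\log(n/M))\big)^{1/2}$ |
| Semicircle | $(M/n)^{1/2}$ | $(M/n)^{2/3}$ |
| Uniform or truncated Gaussian | $(M/n)^{1/2}$ | $M/n$ |

The constants are uniform in $f$, so the theorem also covers laws whose effective exponent changes with $n$. One example is the sum of uniform quantization noise and weak Gaussian noise. This law is unbounded, so no hard noise bound is valid for it, but it is symmetric and log-concave.

Theorem 1 describes the transient. For noise uniform on $[-\gamma,\gamma]$ we have $H^2(z)=\min\{2,|z|/\gamma\}$. The clipped absolute errors in predicting $\mathbf x_i^T\mathbf w_*$ therefore sum to $O(\gamma ML_n\bar\kappa_n)$, with $\gamma$ unknown and for any bounded input sequence. A very loose prior bound $R$ enters only through $\log(R/\sigma)$.

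## 5. CONCLUSIONS

For symmetric log-concave noise and bounded, persistently exciting inputs, a filter with essentially the cost of recursive least squares attains the error order of the best off-line estimator that knows the noise law. It also supplies a confidence ellipsoid of that radius. The validity of the ellipsoid and the prediction bound need no excitation.

Our noise and excitation assumptions are stronger than those of [1], and our upper bounds hold with high probability rather than in mean square. The constants have not been optimized, and the algorithm has not been tested numerically. Asymmetric noise and time-varying parameters are not covered.
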